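# A Short Proof of the Infinite-Horizon Optimality Theorem for Biogas Production

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddon, Ramírez and Rapaport showed that, in the chemostat, the best long-run average biogas production and the vanishing-discount limit of the best discounted production both equal the best steady-state production, and that a most rapid approach feedback attains them. They assume two monotonicity properties of the growth rate and a large enough maximal dilution rate. We prove this theorem under the same hypotheses from one elementary estimate that holds for every control. The estimate also gives convergence rates and a sub-optimality bound independent of the horizon. In addition, we reprove their frame for the finite-horizon value. We establish their solution of the associated auxiliary problem for unimodal rewards under a restriction on the initial state, and show by an example that it can fail without that restriction.

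## 1 Introduction

In an anaerobic digester, microorganisms consume an organic substrate and release biogas. The operator chooses the dilution rate, which supplies fresh substrate but also washes out biomass. The simplest model of this trade-off is the chemostat. Its most productive steady state is found by maximizing a function of one variable, and one then asks whether a time-varying operation can do better.

Ghouali, Sari and Harmand [4] solved the finite-horizon problem for initial states on an invariant line, where the dynamics are scalar. For general initial states, Haddon, Harmand, Ramírez and Rapaport [5] proposed a feedback with a guaranteed value, and Haddon and Hermosilla [6] gave an algorithm based on the maximum principle.

The infinite horizon was treated by Haddon, Ramírez and Rapaport, first in [3] and then in [1]. The main theorem of [1], made up of its Propositions 4 and 5, states that the lower average, upper average and vanishing-discount values all equal the best steady-state production. Every control that leads asymptotically to that steady state is optimal. When the maximal dilution rate is large enough, the most rapid approach feedback is one of them.

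The proof in [1] first describes the asymptotic behaviour of all trajectories. It separates controls with finite and infinite integral, and uses Barbalat's lemma. It then handles the discounted values by Γ-convergence and by compactness of the solutions of a differential inclusion in a weighted Sobolev space. Finally, it compares discounted and average values through results of Grüne [7].

The aim of this article is to replace all of these steps by one observation: *the distance between the biogas flow and the steady-state flow at the current substrate level is integrable in time, with a bound independent of the control.* From it we obtain

- the main theorem of [1] under the same hypotheses, with errors of order $1/T$ in the horizon and $\delta$ in the discount rate;
- under those hypotheses, a bound on the finite-horizon loss of the feedback that does not grow with the horizon.

The whole proof of the main theorem consists of Lemmas 1 and 2 and the few lines after Theorem 1. It uses only calculus and basic facts on differential equations.

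The change of variables, the monotonicity properties, the feedback and Lemma 2 are taken from [1]. Bounding a reward by the derivative of a function of the state is the classical storage-function method [8], which is used to prove optimality of steady states in [9, 10]. Our contribution is to find such a function for this problem, with a two-sided estimate. All statement numbers and corrections refer to the arXiv version of [1]. Its authors later published a note [2] on that article. We were unable to consult its text, so it may overlap with parts of this paper, in particular the corrections in Section 3.2 and the Appendix.

Section 2 sets up the model and proves the two lemmas. Section 3 proves the main theorem. Section 4 treats the finite horizon, and Section 5 checks the hypotheses for the usual growth laws.

## 2 Preliminaries

With the yield normalized to 1, the substrate concentration $s$ and the biomass concentration $x$ satisfy

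$$\dot s=u(s_{in}-s)-\mu(s,x)x,\qquad \dot x=(\mu(s,x)-u)x. \tag{1}$$

Here $s_{in}>0$, and a *control* is a measurable function $u:[0,\infty)\to[0,u_{\max}]$. The biogas flow is $g=\mu(s,x)x$.

**Assumption 1.** The function $\mu:\mathbb R_+^2\to\mathbb R_+$ is locally Lipschitz away from the origin, and $\mu(0,x)=0<\mu(s,x)$ for $s,x>0$. For each $s$, the map $x\mapsto\mu(s,x)$ is nonincreasing and the map $x\mapsto\mu(s,x)x$ is nondecreasing.

This is Assumption 1 of [1], except that $\mu$ is required there to be globally Lipschitz.

Initial states satisfy $0\le s_0<s_{in}$ and $x_0>0$. These inequalities persist, since $\dot s\ge0$ at $s=0$, while $x$ and $s_{in}-s$ decay at most at the exponential rate $u_{\max}$. Adding the two equations gives

$$s(t)+x(t)-s_{in}=(s_0+x_0-s_{in})\,e^{-\int_0^t u}. \tag{2}$$

Solutions therefore stay bounded and away from the origin, and exist for all $t\ge0$.

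### 2.1 Two Properties of the Trajectories

Following [1], set

$$z=\frac{x}{s_{in}-s},\qquad \phi(s,z)=(s_{in}-s)\,\mu\big(s,(s_{in}-s)z\big).$$

Then $g=z\phi(s,z)$ and $\dot z=\mu z(1-z)$, so that

$$\dot s=u(s_{in}-s)-g,\qquad (s_{in}-s)\frac{d}{dt}\ln z=(1-z)\,\phi(s,z). \tag{3}$$

Since $\frac{d}{dt}(1-z)=-\mu z(1-z)$, the function $z$ is monotone and stays in the interval

$$I=[\min(z_0,1),\max(z_0,1)].$$

On the invariant line $z=1$, the biogas flow is $\phi(s,1)$. This continuous function vanishes at $0$ and $s_{in}$ and is positive in between. Let $\bar\phi$ be its maximum and $\bar s\in(0,s_{in})$ any maximizer.

By Assumption 1, $\phi(s,z)$ is nonincreasing in $z$ and $z\phi(s,z)$ is nondecreasing in $z$. Thus $a\phi(s,b)\le a\phi(s,a)\le b\phi(s,b)$ for $0<a\le b$, and both inequalities reverse for $a\ge b>0$. In either case,

$$a\phi(s,a)\ \text{ lies between }\ a\phi(s,b)\ \text{ and }\ b\phi(s,b). \tag{4}$$

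**Lemma 1.** *Under Assumption 1, every control satisfies*

$$\int_0^\infty\big|g(t)-\phi(s(t),1)\big|\,dt\le C,\qquad\text{where } C=s_{in}|\ln z_0|.$$

*Proof.* By (4) with $a=1$ and $b=z$, the number $\phi(s,1)$ lies between $\phi(s,z)$ and $z\phi(s,z)=g$. With (3), this gives

$$|g-\phi(s,1)|\le|1-z|\,\phi(s,z)\le s_{in}\Big|\frac{d}{dt}\ln z\Big|.$$

The function $\ln z$ is monotone and stays between $\ln z_0$ and $0$, so its total variation is at most $|\ln z_0|$. ∎

To steer the substrate we use the controllability hypothesis of [1].

**Assumption 2.** For all $(s,z)\in[0,s_{in}]\times I$, we have $\mu\big(s,(s_{in}-s)z\big)z<u_{\max}$.

**Definition 1.** The *most rapid approach feedback* to a level $s^*\in(0,s_{in})$ is

$$\psi_{s^*}(s,z)=\begin{cases}0&\text{if }s>s^*,\\ \mu\big(s^*,(s_{in}-s^*)z\big)z&\text{if }s=s^*,\\ u_{\max}&\text{if }s<s^*.\end{cases}$$

**Lemma 2.** *Under Assumptions 1 and 2, $\psi_{s^*}$ generates a control for which $s$ moves monotonically to $s^*$, reaches it at a finite time $\tau$, and stays there.*

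*Proof.* If $s_0>s^*$, the velocity for $u=0$ is $\dot s=-z\phi(s,z)$, which is negative on $[s^*,s_0]\times I$. If $s_0<s^*$, the velocity for $u=u_{\max}$ is $\dot s=(u_{\max}-\mu z)(s_{in}-s)$, which is positive on $[s_0,s^*]\times I$. Both rectangles are compact, so the speed is bounded away from zero and $s^*$ is reached in finite time. From then on, $u=\mu z$ lies in $[0,u_{\max}]$ and gives $\dot s=0$. ∎

## 3 Infinite Horizon: Average and Discounted Rewards

The initial state is fixed and omitted from the notation. For $T,\delta>0$, define

$$J^T(u)=\frac1T\int_0^Tg(t)\,dt,\qquad J_\delta(u)=\delta\int_0^\infty e^{-\delta t}g(t)\,dt.$$

The associated values are

$$\underline V^\infty=\sup_u\liminf_{T\to\infty}J^T(u),\qquad \overline V^\infty=\sup_u\limsup_{T\to\infty}J^T(u),\qquad V_\delta=\sup_uJ_\delta(u).$$

We write $V_0=\lim_{\delta\to0}V_\delta$ when this limit exists. A control $u$ is *optimal for the vanishing-discount problem* if $J_\delta(u)\to V_0$. Section 3.2 shows that this implies optimality in the Γ-limit sense.

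### 3.1 Solution of the Three Problems

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For every control $u$ and all $T,\delta>0$,*

$$J^T(u)\le\bar\phi+C/T,\qquad J_\delta(u)\le\bar\phi+C\delta.$$

*(ii) Suppose that a control $\bar u$ gives $s(t)\to\bar s$, as it does if it drives $(s,z)$ to $(\bar s,1)$. Then $V_0$ exists,*

$$\underline V^\infty=V_0=\overline V^\infty=\bar\phi, \tag{5}$$

*and $\bar u$ is optimal for all three problems.*

*(iii) Under Assumption 2, the feedback $\psi_{\bar s}$ generates such a control, so (5) holds. If $\tau$ is its arrival time at $\bar s$, then*

$$J^T(\psi_{\bar s})\ge\bar\phi-(C+\tau\bar\phi)/T,\qquad J_\delta(\psi_{\bar s})\ge\bar\phi-(C+\tau\bar\phi)\delta.$$

*Proof.* Both rewards have the form $\int_0^\infty wg\,dt$, where $w$ is a probability density bounded by a number $\varepsilon$. For $J^T$ take $w=\frac1T\mathbf 1_{[0,T]}$ and $\varepsilon=1/T$. For $J_\delta$ take $w=\delta e^{-\delta t}$ and $\varepsilon=\delta$.

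Put $\ell(t)=\bar\phi-\phi(s(t),1)\in[0,\bar\phi]$. By Lemma 1,

$$\Big|\int_0^\infty wg\,dt-\bar\phi+\int_0^\infty w\ell\,dt\Big|\le C\varepsilon. \tag{6}$$

Since $\ell\ge0$, this proves (i).

For every $R\ge0$,

$$\int_0^\infty w\ell\,dt\le\varepsilon R\bar\phi+\sup_{t\ge R}\ell(t). \tag{7}$$

Under $\bar u$ we have $\ell(t)\to0$. Letting $\varepsilon\to0$ and then $R\to\infty$ in (6) and (7) shows that $J^T(\bar u)\to\bar\phi$ and $J_\delta(\bar u)\to\bar\phi$. Together with (i), these limits give

$$\bar\phi\le\underline V^\infty\le\overline V^\infty\le\bar\phi,\qquad J_\delta(\bar u)\le V_\delta\le\bar\phi+C\delta,$$

and (ii) follows.

Under $\psi_{\bar s}$, Lemma 2 gives $s=\bar s$, hence $\ell=0$, on $[\tau,\infty)$. Then (6) and (7) with $R=\tau$ prove (iii). ∎

**Remark 1.** Parts (i), (ii) and (iii) contain Propositions 3, 4 and 5 of [1], respectively. Some reachability hypothesis is necessary for (5). Indeed, integrating the first equation of (3) gives $\overline V^\infty\le u_{\max}s_{in}$, which is less than $\bar\phi$ for small $u_{\max}$.

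### 3.2 Relation with the Γ-limit Formulation

This subsection only compares definitions. In [1], $V_0$ is introduced as the maximum of a Γ-limit of $J_\delta$ and is then identified with $\lim V_\delta$. The Γ-limit is taken on the set of trajectories issued from the initial state. Convergence there means locally uniform convergence, together with weak convergence of derivatives in $L^1(e^{-bt}dt)$ for some $b>0$.

For a maximization problem, the upper and lower Γ-limits at a trajectory $\zeta$ are

$$\inf_{\mathcal N}\ \limsup_{\delta\to0}\ \sup_{\mathcal N}J_\delta\qquad\text{and}\qquad\inf_{\mathcal N}\ \liminf_{\delta\to0}\ \sup_{\mathcal N}J_\delta,$$

where $\mathcal N$ ranges over the neighbourhoods of $\zeta$. We always have $J_\delta(\zeta)\le\sup_{\mathcal N}J_\delta\le V_\delta$. In the setting of Theorem 1(ii), both limits are therefore at most $\bar\phi$ everywhere, and both equal $\bar\phi$ wherever $J_\delta(\zeta)\to\bar\phi$. So the value is again $\bar\phi$, and $\bar u$ is again optimal.

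Under Assumption 2, the Γ-limit also exists at every other trajectory $\zeta$. Let $\zeta_R$ follow $\zeta$ until time $R$ and use $\psi_{\bar s}$ afterwards. Lemma 2 applies from time $R$ because $z(R)\in I$, so $J_\delta(\zeta_R)\to\bar\phi$ as $\delta\to0$. Velocities are uniformly bounded, so $\zeta_R\to\zeta$ as $R\to\infty$. Every neighbourhood of $\zeta$ thus contains some $\zeta_R$, and the Γ-limit is the constant $\bar\phi$. In particular, the notion of optimality in Theorem 1 is the more demanding one.

**Remark 2.** Definition 3 of [1] is printed with the convention for minimization, which uses $\inf_{\mathcal N}J_\delta$. It must be read with the convention above. To see this, continue $\zeta$ after time $R$ with $u=0$. Then $g=-\dot s$, so the remaining production is at most $s_{in}$ and $J_\delta\to0$. The Γ-limit as printed is therefore identically zero.

## 4 Finite Horizon and Sub-optimality Bounds

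The system is autonomous, so we work on $[0,T]$. For $z_1\in I$, consider the production and the auxiliary reward of [1],

$$P(u)=\int_0^Tg(t)\,dt,\qquad P_{z_1}(u)=\int_0^T\phi(s(t),z_1)\,dt.$$

Let $V$ and $W_{z_1}$ be their suprema over all controls. The next statement is Propositions 6 and 7 of [1], and its proof is theirs, shortened by (4).

**Proposition 1.** *Under Assumption 1,*

$$\min(z_0,1)\,W_{z_1}\le V\le\max(z_0,1)\,W_{z_1}.$$

*If $u^\star$ maximizes $P_{z_1}$, then $P(u^\star)$ lies between the same bounds, and so*

$$V-P(u^\star)\le|1-z_0|\,W_{z_1}. \tag{8}$$

*Proof.* Apply (4) with $a=z(t)\in I$ and $b=z_1\in I$, and integrate. For every control,

$$\min(z_0,1)P_{z_1}(u)\le P(u)\le\max(z_0,1)P_{z_1}(u).$$

Now take suprema, or set $u=u^\star$. ∎

Under Assumption 2 and for $z_0\ne1$, the right side of (8) grows linearly with $T$. Lemma 1 gives a bound that does not.

**Proposition 2.** *Under Assumptions 1 and 2, let $\tau$ be the arrival time of $\psi_{\bar s}$ at $\bar s$. For every $T>0$,*

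$$V-P(\psi_{\bar s})\le s_{in}|\ln z_0|+\tau\bar\phi.$$

*Proof.* Write $P(u)=T\bar\phi-\int_0^T\ell\,dt+E(u)$, where $E(u)=\int_0^T(g-\phi(s,1))\,dt$. Since $z\phi(s,z)$ is nondecreasing in $z$, Lemma 1 shows that $E(u)\in[0,C]$ if $z_0\ge1$, and $E(u)\in[-C,0]$ if $z_0\le1$. Hence $E(u)-E(\psi_{\bar s})\le C$. Finally, $\int_0^T\ell\,dt$ is nonnegative for $u$ and at most $\tau\bar\phi$ for $\psi_{\bar s}$. ∎

### 4.1 The Auxiliary Problems

Proposition 8 of [1] asserts that, under Assumption 2, the most rapid approach to the maximizer $s^*$ of $\phi(\cdot,z_1)$ always maximizes $P_{z_1}$. Its proof applies a scalar comparison to the equation for $s$, although $z$ also depends on the control. The Appendix shows that the assertion can fail when $z_0<1$ and $s_0>s^*$. We prove it in all other cases, assuming the unimodality on which that proof relies.

**Proposition 3.** *Let Assumptions 1 and 2 hold. Suppose that $\phi(\cdot,z_1)$ is nondecreasing on $[0,s^*]$ and nonincreasing on $[s^*,s_{in}]$, where $0<s^*<s_{in}$. If $s_0\le s^*$ or $z_0\ge1$, then $\psi_{s^*}$ maximizes $P_{z_1}$ for every $T$, and therefore satisfies (8).*

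*Proof.* Let $\sigma$ be the substrate under $\psi_{s^*}$, with arrival time $\tau$, and let $s$ be the substrate under any control $u$. After time $\tau$, the integrand $\phi(\sigma,z_1)$ is maximal. It thus suffices to show that $\sigma$ lies between $s$ and $s^*$ on $[0,\tau]$. We may assume $s_0\neq s^*$.

Put $\theta(t)=\int_0^tu$ and $m_0=s_0+x_0-s_{in}$, which has the sign of $z_0-1$. Let $G(s,m)$ be the value of $\mu(s,x)x$ at $x=s_{in}-s+m$. It is nonnegative, nondecreasing in $m$, and Lipschitz in $s$ on the states considered. By (2),

$$\dot s=u(s_{in}-s)-G(s,m_0e^{-\theta}). \tag{9}$$

We use the comparison principle for scalar Lipschitz equations: a supersolution stays above the solution with the same initial value.

If $s_0>s^*$, then $m_0\ge0$ by hypothesis. Hence $\dot s\ge-G(s,m_0)$, while $\dot\sigma=-G(\sigma,m_0)$ on $[0,\tau]$. This gives $s\ge\sigma\ge s^*$.

If $s_0<s^*$, set $p(t)=\sigma(\theta(t)/u_{\max})$ for $t\le\tau$. Since $\theta(t)/u_{\max}\le t$ and $\sigma$ is increasing, $p\le\sigma$. Moreover, $\sigma$ solves (9) for the constant control $u_{\max}$, so

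$$\dot p=u(s_{in}-p)-\frac{u}{u_{\max}}\,G(p,m_0e^{-\theta}).$$

Thus $p$ is a supersolution of (9), and $s\le p\le\sigma\le s^*$. ∎

## 5 Application to the Usual Growth Functions

The Monod, Haldane and Contois laws are, with positive constants,

$$\mu_M=\frac{ks}{K_s+s},\qquad \mu_H=\frac{ks}{K_s+s+s^2/K_i},\qquad \mu_C=\frac{ks}{K_sx+s}.$$

All three satisfy Assumption 1. For each of them, partial fractions give

$$\frac{k}{\phi(s,z_1)}=\frac As+\frac B{s_{in}-s}+\text{constant},\qquad A,B>0.$$

For the Haldane law, $A=K_s/s_{in}$ and $B=A+1+s_{in}/K_i$. The Monod law is the case $1/K_i=0$. For the Contois law, $A=K_sz_1$ and $B=1$.

The right side is strictly convex on $(0,s_{in})$, with its minimum at

$$s^*=\frac{s_{in}}{1+\sqrt{B/A}}.$$

So $\phi(\cdot,z_1)$ is unimodal, as Proposition 3 requires. Taking $z_1=1$ gives the level $\bar s$ of Theorem 1.

## 6 Conclusions

Under Assumption 1, replacing the biogas flow by $\phi(s,1)$ changes the total production by at most $s_{in}|\ln z_0|$, whatever the control and the horizon. Averaging and vanishing discounting both erase an error of this kind. Whenever the substrate can be steered to $\bar s$, the infinite-horizon problems therefore reduce to maximizing $\phi(\cdot,1)$.

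## Appendix: An Example for the Auxiliary Problem

We show that Proposition 3 can fail when $z_0<1$ and $s_0>s^*$.

Take $s_{in}=4$ and $u_{\max}=5$. Let $\phi$ be the piecewise affine function with values $0,12,4,3,0$ at $s=0,1,2,3,4$. Set $\mu(s)=\phi(s)/(4-s)$ for $s\le3$ and $\mu(s)=3$ for $s\ge3$. Then $\mu$ is Lipschitz, satisfies Assumption 1, and is at most $4$. We have $\phi(s,z)=\phi(s)$, which is strictly unimodal with maximizer $s^*=1$.

Start from $s_0=2$ and $x_0=\eta\in(0,2)$. Then $z_0<1$, so Assumption 2 holds. Maximizing $P_{z_1}$ amounts to minimizing the loss $\int_0^T(12-\phi(s))\,dt$.

From a state $(a,x_a)$ with $a\in\{2,3\}$, the feedback $\psi_{s^*}$ applies $u=0$ until $s=1$ and loses nothing afterwards. On that arc, $x=x_a+a-s$ and $\dot s=-\mu x$. The function $h=(12-\phi)/\mu$ is Lipschitz on $[1,3]$, so the total loss is

$$\int_1^a\frac{h(s)}{x_a+a-s}\,ds=h(a)\ln\frac1{x_a}+O(1)\qquad\text{as }x_a\to0.$$

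Here $h(2)=4$ and $h(3)=3$. The feedback therefore loses $4\ln(1/\eta)+O(1)$.

Now apply $u=5$ until $s=3$, and use $\psi_{s^*}$ afterwards. In the first phase $\dot s=(5-\mu z)(4-s)\ge1$. This phase thus lasts at most one unit of time, loses at most $12$, and ends with $x\in[e^{-5}\eta,\eta]$. The total loss is $3\ln(1/\eta)+O(1)$.

For small $\eta$, and any $T$ beyond both arrival times at $s^*$, the second control is strictly better than the feedback.
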